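# MINIMAX INEQUALITIES ON H-SPACES WITH NON-ACYCLIC HULLS

Claude

*Autonomous unpublished manuscript*

We ask which spaces may replace the contractible hulls of an $H$-space without destroying Fan's minimax inequality, and give a necessary and sufficient homotopy-theoretic condition. The inequality holds when the hulls have the homotopy type of a fixed quaternionic projective space $\mathbb{HP}^n$ with $3\mid n$, although this space is not acyclic for any non-zero cohomology theory. It can fail for $\mathbb{HP}^n$ when $n$ is divisible by neither 3 nor 4, and for every $\mathbb{CP}^n$ with $n\ge1$. For classes of finite complexes closed under suspension, the condition is rational acyclicity. The same condition governs a three-function minimax theorem on compact Hausdorff spaces.

## 1. INTRODUCTION

Fan's minimax inequality [11] was first proved on compact convex sets. Horvath [15] found that the convex hulls of finite sets can be replaced by any increasing family of contractible sets $F_A$, and Bardaro and Ceppitelli [3] called the resulting structure an $H$-space. On such spaces Ding, Kim and Tan [8] obtained a non-compact inequality for two functions, and deduced results on systems of inequalities extending those of Granas and Liu [12].

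Contractibility has since been weakened in several ways. The $G$-convex spaces of Park and Kim [20] retain only the existence of maps of simplices which carry faces into hulls. Acyclicity serves in the fixed point theorem of Eilenberg and Montgomery [9] and in the intersection theorems of Shioji [22] and Chichilnisky [7]. Musin [18] obtained Knaster–Kuratowski–Mazurkiewicz (KKM) lemmas for a given pair of spaces from a map to a sphere which does not extend. Park [19] took the KKM principle itself as an axiom. As far as we know, the following question has not been raised.

*For which classes $\mathcal C$ of spaces does the inequality of [8] remain true when "contractible" is replaced by "of the weak homotopy type of a member of $\mathcal C$", with no condition on the inclusions between hulls?*

One might expect some form of acyclicity to be necessary, but it is not. In Section 2 we attach to $\mathcal C$ a subgroup $I(\mathcal C)$ of $\mathbb Z$ and prove the inequality whenever $I(\mathcal C)\ne\mathbb Z$. Using Steenrod operations, we verify this condition for $\mathbb{HP}^n$ when $3\mid n$. In Section 3 we show that the condition is also necessary.

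In Section 4 we decide the condition for all classes of finite complexes closed under suspension. We also decide it for each compact rank one symmetric space, except for $\mathbb{HP}^n$ with $n\equiv4,8\pmod{12}$, which we leave open. In Section 5 we show that, on compact Hausdorff spaces, the three-function minimax theorem of [8] holds for exactly the same classes.

## 2. MINIMAX INEQUALITIES

We write $\mathcal F(X)$ for the family of non-empty finite subsets of $X$. Throughout, $\mathcal C$ is a non-empty class of non-empty spaces, and $\mathcal C^+$ is $\mathcal C$ together with the one-point space.

A pair $(X,\{F_A\})$ is an *$H(\mathcal C)$-space* if $X$ is a non-empty topological space and the *hulls* $F_A\subset X$, indexed by $A\in\mathcal F(X)$, satisfy two conditions: $F_A\subset F_B$ whenever $A\subset B$, and each $F_A$ is weakly homotopy equivalent to a member of $\mathcal C$. Thus every $H$-space is an $H(\mathcal C^+)$-space. A family $\{G(x)\}_{x\in X}$ of subsets of $X$ is *$H$-KKM* if $F_A\subset\bigcup_{x\in A}G(x)$ for all $A$. A set $D\subset X$ is *$H$-convex* if $F_A\subset D$ for all $A\in\mathcal F(D)$.

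A *$\mathcal C$-diagram* is a functor $Y$ from a non-empty finite poset $P$ to spaces, each $Y_x$ being weakly equivalent to a member of $\mathcal C^+$. We always replace the values functorially by CW complexes. The homotopy colimit $E$ (see [6]) is glued from the pieces
$$[x_0,\dots,x_s]\times Y_{x_0},\qquad x_0<\dots<x_s,$$
and has a projection $\pi:E\to|P|$ onto the order complex. The part $E_x$ lying over $|P_{\le x}|$ is homotopy equivalent to $Y_x$. Let $T=T(Y)$ be the mapping cone of $\pi$, and define
$$I(\mathcal C)=\{\text{degrees of composites }S^m\to T(Y)\to S^m:\ m\ge1,\ Y\text{ a }\mathcal C\text{-diagram}\}.$$
We write $I(Z)$ for $I(\{Z\})$, and $S$ for unreduced suspension.

Without changing the homotopy type of $T$, a diagram can be replaced by a *simplicial model*, that is, a diagram of inclusions between subcomplexes of one simplicial complex. The model can be taken finite if $\mathcal C$ consists of finite complexes. We shall use three operations on diagrams.

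- (O1) Adjoining two incomparable elements above $P$, with one-point values, suspends $E$, $|P|$ and $T$.
- (O2) The disjoint union of two diagrams gives the wedge of their cones $T$.
- (O3) Let $P_0\subset P$ be a non-empty down-set, with homotopy colimit $E_0$. Adjoining one element above $P_0$, with a one-point value, gives the mapping cone of $E/E_0\to|P|/|P_0|$, up to homotopy.

By (O1) and (O2), $I(\mathcal C)$ is a subgroup of $\mathbb Z$. If $\mathcal C$ consists of finite complexes, then by (O1) stable maps may be used in its definition.

The proof of our first lemma begins with the usual passage from a covering to a map into a sphere; compare [18].

**LEMMA 1.** *Let $I(\mathcal C)\neq\mathbb Z$ and let $(X,\{F_A\})$ be an $H(\mathcal C^+)$-space. Then every $H$-KKM family $\{G(x)\}$ of closed sets has the finite intersection property.*

PROOF: Suppose that $\bigcap_{i\in N}G(i)=\emptyset$, where $N\in\mathcal F(X)$ has $m+1$ elements. Hulls are non-empty, so $m\ge1$. For $A\in\mathcal F(N)$ let $Y_A$ be the realisation of the singular complex of $F_A$, and let $\Delta$ be the simplex with vertex set $N$.

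The preimages of the sets $X\setminus G(i)$ form an open covering of the CW complex $Y_N$. A subordinate partition of unity is a map $\beta:Y_N\to\Delta$ with the following property: at each point of $Y_A$, some $\beta_i$ with $i\in A$ vanishes. In particular, $\beta$ maps into $\partial\Delta$.

Let $P$ be the poset of non-empty proper subsets of $N$, so that $|P|=\partial\Delta$. Let $E$ be the homotopy colimit over $P$, and let $\varepsilon:E\to Y_N$ be the natural map. On $[A_0,\dots,A_s]\times Y_{A_0}$, all coordinates of $\pi$ indexed by $A_0$ are positive. Hence $\pi$ and $\beta\varepsilon$ never agree, and $\pi$ is homotopic to $\beta\varepsilon$ followed by an antipodal map. In particular, $\pi$ factors through $\varepsilon$ up to homotopy.

Adjoin two incomparable elements above $P$, with values $Y_N$ and a point. The new homotopy colimit is the mapping cone $C_\varepsilon$, and the new projection is
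$$C_\varepsilon\longrightarrow SE\xrightarrow{\ S\pi\ }S\partial\Delta=S^m.$$
Up to homotopy this factors through the null-homotopic composite $C_\varepsilon\to SE\to SY_N$. Its mapping cone therefore retracts onto $S^m$. Thus $1\in I(\mathcal C)$, a contradiction. □

**THEOREM 1.** *Let $I(\mathcal C)\ne\mathbb Z$, let $(X,\{F_A\})$ be an $H(\mathcal C^+)$-space, and let $\phi,\psi:X\times X\to[-\infty,\infty]$ satisfy:*

- (a) *$\phi\le\psi$, and $\psi(x,x)\le0$ for all $x$;*
- (b) *each function $\phi(x,\cdot)$ is lower semicontinuous;*
- (c) *$\min_{x\in A}\psi(x,y)\le0$ whenever $A\in\mathcal F(X)$ and $y\in F_A$;*
- (d) *for some $x_0\in X$, the function $\psi(x_0,\cdot)$ is positive outside a closed compact set $K$.*

*Then some $\hat y\in K$ satisfies $\phi(x,\hat y)\le0$ for all $x\in X$.*

PROOF: We argue as in [8]. Let $G(x)$ be the closure of $\{y:\psi(x,y)\le0\}$. By (c) and Lemma 1, these sets have the finite intersection property. By (d), $G(x_0)$ is a closed subset of $K$, so they have a common point $\hat y\in K$. By (a) and (b), $\phi(x,\cdot)\le0$ on $G(x)$. □

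Let $T_s\subset T$ be the mapping cone of the part of $\pi$ over the $s$-skeleton of $|P|$. Then $T_{-1}$ is a point and
$$T_s/T_{s-1}\simeq\bigvee_{x_0<\dots<x_s}S^s\wedge SY_{x_0}.\tag{1}$$
A reduced cohomology theory which vanishes on $\mathcal C$ therefore vanishes on $T$. If the theory is non-zero on spheres, it follows that $I(\mathcal C)\ne\mathbb Z$. So Theorem 1 contains Theorem 2 of [8], and also its version with acyclic hulls. The next lemma applies where there is no such vanishing.

**LEMMA 2.** *Let $p$ be an odd prime, $n$ a positive multiple of $p$, and $k=\mathbb F_p$. Let $\mathcal C$ be the class of spaces whose singular cohomology algebra over $k$ is either $k$ or*
$$k[u]/(u^{n+1}),\qquad\deg u=2p-2.$$
*Then $I(\mathcal C)\subset p\mathbb Z$.*

PROOF: Put $e=2p-2$, and let $Y$ be a simplicial model of a $\mathcal C$-diagram. Call $x\in P$ *full* if $Y_x$ is not $k$-acyclic. Let $\theta=\mathcal P^1$ be the first Steenrod power. The Adem relations give $\theta^j=j!\,\mathcal P^j$, so $\theta^p=0$ and cohomology is a module over $\Lambda=k[\theta]/(\theta^p)$. We shall prove that $\tilde H^*(T)$ is free over $\Lambda$.

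*Step 1: the maps in the diagram.* For a full element we have $\theta^{p-1}u=-u^p\ne0$, so $\theta u\neq0$. Hence there is a unique generator $u_x$ with $\theta u_x=u_x^2$. With this generator, $\theta u^j=ju^{j+1}$. The reduced cohomology
$$M=\langle u,u^2,\dots,u^n\rangle$$
is therefore free over $\Lambda$, with basis $u,u^{p+1},\dots,u^{n-p+1}$.

If $x\le x'$ are full, then $u_{x'}$ restricts to $\lambda_{xx'}u_x$ for some $\lambda_{xx'}\in k$. Applying $\theta$ gives $\lambda_{xx'}=\lambda_{xx'}^2$, so $\lambda_{xx'}\in\{0,1\}$. (This is the classical observation behind the fixed point property of $\mathbb{HP}^n$; see [13, Section 4.L].) Put $\lambda_{xx'}=0$ if either element is not full. Then
$$\lambda_{xx''}=\lambda_{xx'}\lambda_{x'x''}\qquad(x\le x'\le x'').\tag{2}$$

Define contravariant functors on $P$ by
$$\mathcal L_x=H^e(Y_x),\qquad\mathcal A_x=C^*(Y_x)/k,$$
where $k$ denotes the constant $0$-cochains. We have shown that $H^*(\mathcal A)\cong\mathcal L\otimes M$ as functors, with $\mathcal L$ placed in degree $0$.

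*Step 2: a splitting.* We claim that, in the derived category of contravariant functors from $P$ to $k$-vector spaces,
$$\mathcal A\cong\bigoplus_{j=1}^n\mathcal L[-je].\tag{3}$$

Morphisms from shifts of $\mathcal L$ to $\mathcal A$ are the cohomology classes of the bar complex
$$\mathcal R=\operatorname{Tot}\prod_{x_0<\dots<x_s}\operatorname{Hom}(\mathcal L_{x_s},\mathcal A_{x_0}).$$
A factor is $\mathcal A_{x_0}$ if $x_s$ is full, and zero otherwise. In the simplicial coboundary, the face omitting $x_0$ involves restriction from $Y_{x_1}$ to $Y_{x_0}$, and the face omitting $x_s$ has weight $\lambda_{x_{s-1}x_s}$.

Call a chain $x_0<\dots<x_s$ *rigid* if $\lambda_{x_0x_s}=1$. By (2), the rigid chains form a subcomplex $B_1$ of $|P|$. A non-rigid chain ending in a full element is uniquely a concatenation $\alpha\gamma$ of non-empty chains such that $\gamma$ is rigid and $\lambda_{\max\alpha,\min\gamma}=0$. Again by (2), the corresponding products $\alpha\times\gamma$ form a subcomplex $B_0$ of $|P|\times B_1$. Put
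$$E(B_1)=\bigcup\gamma\times Y_{\min\gamma},\qquad E(B_0)=\bigcup\alpha\times\gamma\times Y_{\min\alpha}.$$
Let $\rho:E(B_0)\to E(B_1)$ forget the first coordinate. Using cellular cochains, set $\bar C(B_i)=C^*(E(B_i))/C^*(B_i)$.

Restriction to rigid chains maps $\mathcal R$ onto $\bar C(B_1)$. To identify the kernel, consider the faces of a chain $\alpha\gamma$.

- Deleting a vertex from a part with at least two vertices gives the corresponding face of $\alpha\times\gamma$, with weight $1$.
- Deleting the only vertex of $\gamma$ has weight $0$.
- Deleting the only vertex of $\alpha$ gives the rigid chain $\gamma$.

The correspondence $\alpha\gamma\mapsto(-1)^{\dim\alpha}\alpha\times\gamma$ therefore identifies the kernel with $\bar C(B_0)[-1]$, and the connecting homomorphism with $\pm\rho^*$. We obtain an exact sequence
$$H^i(\mathcal R)\longrightarrow H^i(\bar C(B_1))\xrightarrow{\ \rho^*\ }H^i(\bar C(B_0)).\tag{4}$$

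The skeleta of $B_1$ give a multiplicative spectral sequence for $E(B_1)$, with second page $H^*(B_1)\otimes k[u]/(u^{n+1})$. The only possible differential on $u$ is $d_{e+1}u=\delta\in H^{e+1}(B_1)$. Now
$$0=d_{e+1}(u^{n+1})=(n+1)\,\delta\otimes u^n,$$
and $n+1\ne0$ in $k$, so $\delta=0$. Hence some class $\bar u\in H^e(E(B_1))$ restricts to $u_x$ over each full vertex $x$.

Over a vertex $(x,x')$ of $B_0$, the class $\rho^*\bar u$ restricts to $\lambda_{xx'}u_x=0$, or to a class in an acyclic space. All the $Y_x$ are connected and have no cohomology in degrees $1,\dots,e-1$. The spectral sequence for $E(B_0)$ thus shows that $\rho^*\bar u$ comes from $H^e(B_0)$. Then each power $\rho^*\bar u^j$ also comes from $B_0$, and so vanishes in $H^{je}(\bar C(B_0))$.

By (4), the class of $\bar u^j$ lifts to a morphism $\mathcal L[-je]\to\mathcal A$ which sends $u_x$ to $u_x^j$. The sum of these morphisms is an isomorphism on cohomology at every $x$. This proves (3).

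*Step 3: freeness.* The complex $C^*(E)/C^*(|P|)$ computes both $\tilde H^{*+1}(T)$ and the hypercohomology of $P$ with coefficients in $\mathcal A$. By (3),
$$\dim\tilde H^*(T)=n\dim H^*(P;\mathcal L).$$
The filtration (1) gives a spectral sequence of $\Lambda$-modules converging to $\tilde H^*(T)$. Up to a shift, its second page is $H^*(P;\mathcal L)\otimes M$, with $\Lambda$ acting on $M$. This page has the same finite dimension as $\tilde H^*(T)$, so the sequence degenerates. Hence $\tilde H^*(T)$ has a finite filtration with free quotients, and is itself free.

A composite $S^m\to T\to S^m$ of degree prime to $p$ would make a one-dimensional module a direct summand of a free $\Lambda$-module. This is impossible, because $\Lambda$ is a local algebra of dimension $p$. □

Theorem 1 and Lemma 2 together give our main minimax inequality.

**THEOREM 2.** *Fix an odd prime $p$ and a positive multiple $n$ of $p$. Let $X$ be a non-empty topological space with an increasing family of subsets $F_A$, $A\in\mathcal F(X)$. Suppose that each $H^*(F_A;\mathbb F_p)$ is either $\mathbb F_p$ or $\mathbb F_p[u]/(u^{n+1})$ with $\deg u=2p-2$. If $\phi$ and $\psi$ satisfy (a)–(d), then some $\hat y\in K$ satisfies $\phi(x,\hat y)\le0$ for all $x\in X$.*

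*In particular, this holds if $3\mid n$ and each hull is either contractible or homotopy equivalent to $\mathbb{HP}^n$.*

The prime $2$ cannot be included, as Theorem 5 will show. The following example shows that these structures need not be $G$-convex, and need not carry the chain maps used in arguments by acyclicity.

EXAMPLE 1. Let $X=\mathbb{HP}^3$, and identify $\mathbb{HP}^1\subset X$ with the boundary of a $5$-simplex $\Delta$. Let $F_A$ be the smallest proper face containing $A$ if there is one, and $X$ otherwise. Theorem 2 applies. However, the fundamental cycle of $\mathbb{HP}^1$ does not bound in $X$ over any field. So no continuous map $\Delta\to X$, and no augmentation-preserving chain map, carries every face into the hull of its vertices.

EXAMPLE 2. Let $Z$ be any one iterated suspension of $\mathbb{HP}^3$. For $p=3$, its reduced cohomology is free of rank one over $\Lambda$. For a $\{Z\}$-diagram, the second page in Step 3 is therefore free over $\Lambda$ on its lowest row. The later differentials are $\Lambda$-linear and lower the row, so they vanish. Hence $I(Z)\subset3\mathbb Z$, and Theorem 1 applies.

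## 3. EQUIVALENT FORMULATIONS

We now show that the hypothesis on $\mathcal C$ in Theorem 1 cannot be weakened.

**THEOREM 3.** *The following conditions on $\mathcal C$ are equivalent:*

1. *$I(\mathcal C)\ne\mathbb Z$.*
2. (Minimax Form) *On every $H(\mathcal C^+)$-space, conditions (a)–(d) imply the conclusion of Theorem 1.*
3. (Compact Form) *The same holds on every compact Hausdorff $H(\mathcal C)$-space, for $\phi=\psi$ real-valued and continuous in the second variable.*
4. (KKM Form) *On every $H(\mathcal C)$-space, each $H$-KKM family of closed sets has the finite intersection property.*
5. (Fixed Point Form) *On every compact $H(\mathcal C)$-space, each set-valued self-map $\Phi$ with non-empty $H$-convex values and open sets $\Phi^{-1}(x)$ has a fixed point.*

We call such a class *admissible*, and call a space $Z$ admissible if $\{Z\}$ is. Implications among statements like (2)–(5) are familiar [8, 19]. The new point is that each of them forces (1), and this rests on the following construction.

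**LEMMA 3.** *Let $I(\mathcal C)=\mathbb Z$. Then there are a compact Hausdorff $H(\mathcal C)$-space $(X,\{F_A\})$, a finite set $N$, a continuous partition of unity $\{\beta_i\}_{i\in N}$ on $X$, and a surjection $\kappa:X\to N$ such that*

- (i) *$\beta_{\kappa(x)}(x)=0$ for all $x\in X$;*
- (ii) *$\kappa(F_A)\subset\kappa(A)$ for all $A\in\mathcal F(X)$.*

*If $\mathcal C$ consists of finite complexes, then $X$ can be taken to be a finite CW complex.*

PROOF: Choose a simplicial model $Y$ admitting a composite $S^m\to T\to S^m$ of degree $1$. We shall use the fact that comparable monotone maps of posets have homotopic realisations [21].

*Step 1: a poset model of $T$.* The space $E$ is a regular cell complex. Let $Q$ be its face poset, so that $|Q|=E$. Define the monotone map $q:Q\to P$ by sending a cell $[x_0,\dots,x_s]\times c$ to $x_s$. Both $|q|$ and $\pi$ map this cell into $[x_0,\dots,x_s]$, so they are homotopic. Also $|q^{-1}(P_{\le x})|=E_x$.

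Let $P'=Q\sqcup P\sqcup\{v\}$, with the given orders on $Q$ and $P$ and the further relations
$$z<v\quad(z\in Q),\qquad z<x\quad(z\in Q,\ q(z)\le x).$$
This is the non-Hausdorff mapping cylinder of [4] with a cone attached along $Q$, so $|P'|\simeq T$.

Let $Q'=(Q\times\{0<1\})\sqcup\{v\}$, with $(z,0)<v$ for all $z$. Then $|Q'|$ is contractible. Define a monotone map $q':Q'\to P'$ by
$$q'(z,0)=z,\qquad q'(z,1)=q(z),\qquad q'(v)=v.$$
For $w\in Q\cup\{v\}$, the poset $q'^{-1}(P'_{\le w})$ has a greatest element. For $w\in P$ it equals $q^{-1}(P_{\le w})\times\{0<1\}$. In all cases its realisation is weakly equivalent to a member of $\mathcal C^+$.

*Step 2: passage to a sphere.* Regard $S^m$ as the boundary of the cross-polytope. Approximate $S^m\to|P'|$ by a simplicial map on a subdivision $J$ of this boundary, and let $N$ be the vertex set of $J$. Let $\xi(\sigma)$ be the greatest vertex in the image of a simplex $\sigma$. Then $\xi$ is a monotone map from the face poset of $J$ to $P'$, and there is a map $b:|P'|\to S^m$ with $b\circ|\xi|\simeq\mathrm{id}$.

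Define subposets of $J\times Q'$ by
$$R=\{(\sigma,z):q'(z)\le\xi(\sigma)\},\qquad R_\sigma=\{(\tau,z)\in R:\tau\subset\sigma\}.$$
The map $(\tau,z)\mapsto(\sigma,z)$ shows that $|R_\sigma|\simeq|q'^{-1}(P'_{\le\xi(\sigma)})|$. Let $r:|R|\to S^m$ and $r':|R|\to|Q'|$ be the projections. Then
$$r\simeq b\circ|\xi|\circ r\simeq b\circ|q'|\circ r',$$
which is null-homotopic because $|Q'|$ is contractible. Hence $-r$ extends to a map $g:W\to S^m$ on the cone $W$ over $|R|$.

Let $\beta_i$, $i\in N$, be the barycentric coordinates of $g$ with respect to $J$. For $A\in\mathcal F(N)$ put $W_A=|R_\sigma|$ if $A$ spans a simplex $\sigma$, and $W_A=W$ otherwise. This family is increasing. We claim:
$$\text{at each }w\in W_A,\text{ some }\beta_i\text{ with }i\in A\text{ vanishes.}\tag{5}$$
Otherwise $A$ spans a face $\sigma$ of the simplex carrying $g(w)$. Then $w\in|R_\sigma|$, so $-g(w)=r(w)\in\sigma$. One simplex of $J$ would thus contain two antipodal points, which is impossible.

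*Step 3: the hulls.* Fix a pointed CW model $Z$ of a member of $\mathcal C$. Put $U_A=W_A\times Z$, with the CW topology, if $W_A$ is contractible. Put $U_A=W_A$ otherwise. In either case $W_A$ is a retract of $U_A$. For $A\subsetneq B$, the composites
$$U_A\to W_A\subset W_B\to U_B$$
make $U$ a functor on $\mathcal F(N)$.

Let $X_N$ be its homotopy colimit, and let $X_A$ be the part over the face spanned by $A$. Then $X_A\simeq U_A$ is weakly equivalent to a member of $\mathcal C$. The natural map $X_N\to W$ sends $X_A$ into $W_A$. Pull back the $\beta_i$ along it.

Each $x\in X_N$ lies in $X_A$ for a least set $A=A(x)$. By (5) we can choose $\kappa(x)\in A(x)$ with $\beta_{\kappa(x)}(x)=0$. Then $\kappa(X_A)\subset A$, and $\kappa$ is onto because each $X_{\{i\}}$ is non-empty.

For a finite model and finite $Z$, take $X=X_N$. In general let $X$ be the Stone–Čech compactification of $X_N$. The extensions of the $\beta_i$ have sum $1$ and product $0$, so $\kappa$ can be extended subject to (i). Finally, put $F_A=X_{\kappa(A)}$ for $A\in\mathcal F(X)$. Then (ii) holds. □

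PROOF OF THEOREM 3: Assume (1). Theorem 1 gives (2), which contains (3), and Lemma 1 gives (4). If $\Phi$ in (5) had no fixed point, the closed sets $X\setminus\Phi^{-1}(x)$ would form an $H$-KKM family. By (4) and compactness they would have a common point $y$, and then $\Phi(y)=\emptyset$. So (5) holds.

If (1) fails, take the space of Lemma 3 and put
$$\phi(x,y)=\psi(x,y)=\beta_{\kappa(x)}(y).$$
By (i) and (ii), conditions (a)–(d) hold with $K=X$. But $\max_x\phi(x,y)\ge1/|N|$ for every $y$, so (2) and (3) fail. The finitely many distinct sets $G(x)=\{y:\phi(x,y)=0\}$ violate (4). The map $\Phi(y)=\{x:\phi(x,y)>0\}$ has $H$-convex values by (ii), and violates (5). □

## 4. HULLS FOR WHICH THE INEQUALITY FAILS

We need the following consequence of the thick subcategory theorem of Hopkins and Smith [14]; for the integral form see [2, Section 9].

**THEOREM A.** *A thick subcategory of finite spectra which contains a spectrum with non-zero rational homology contains the sphere spectrum.*

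In particular, no reduced cohomology theory which is non-zero on spheres vanishes on $\mathbb{HP}^n$, $n\ge1$.

**THEOREM 4.** *A class $\mathcal C$ of finite complexes which is closed under suspension is admissible if and only if all its members are rationally acyclic.*

PROOF: Sufficiency was noted after Theorem 1. For necessity, let $Z\in\mathcal C$ have non-zero reduced rational homology. By Theorem A, the sphere spectrum is a retract of a spectrum $W$ having a finite filtration whose quotients are shifts of $Z$.

We claim that every spectrum with such a filtration is, up to a shift, the suspension spectrum of the homotopy colimit $E$ of a $\mathcal C$-diagram with $|P|$ contractible. For such a diagram $T\simeq SE$, so the claim gives $1\in I(\mathcal C)$.

We use induction on the length of the filtration, starting with the one-point diagram. Removing the bottom layer expresses $W$ as the cofibre of a map from a spectrum of smaller length to a shift of $Z$. Represent the shorter spectrum by $E$. After applying (O1) sufficiently often, the Freudenthal theorem represents this map by a map of spaces $g:E\to Z'$, where $Z'\in\mathcal C$ is an iterated suspension of $Z$.

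Replace $Y_x$ by $E_x$. The homotopy colimit of this diagram of inclusions maps to $E$ by a homotopy equivalence. Adjoin two incomparable elements above $P$, with values $Z'$ and a point, using the maps $g|E_x$. The new order complex is contractible, and the new homotopy colimit is equivalent to the mapping cone of $g$. This proves the claim. □

A diagram has only finitely many values. So some finite set of suspensions of $\mathbb{HP}^3$ is not admissible, although by Example 2 each of its members is.

To find elements of $I(Z)$ for a single manifold $Z$, we use a Pontryagin–Thom construction modelled on the transfer of Becker and Gottlieb [5]. We write $S^V$ for the one-point compactification of a representation $V$, and $D^\tau$ for the Thom space of a vector bundle $\tau$ over $D$.

**LEMMA 4.** *Let a compact Lie group $\Gamma$ act smoothly on a closed manifold $Z$, fixing a base point. Let $V,V'$ be real representations of $\Gamma$. Let $D$ be a closed connected smooth manifold of dimension $\dim V'$ carrying a principal $\Gamma$-bundle, with associated vector bundles $\zeta,\zeta'$. Suppose that*

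- (a) *the inclusion $S^V\to S^{V\oplus V'}$ factors through $Z$ by based equivariant maps;*
- (b) *$\zeta'$ is stably fibre homotopy equivalent to the tangent bundle of $D$.*

*Then the Euler number of $\zeta'$ belongs to $I(Z)$. In particular, if $\zeta'$ is the tangent bundle, then $\chi(D)\in I(Z)$.*

Here the Euler number is taken with twisted coefficients when necessary, and its sign is immaterial.

PROOF: Choose a bundle $\tau$ of positive rank such that $\tau\oplus\zeta$ is the normal bundle of an embedding $D\subset S^m$. Let $Z_D\to D$ be the associated bundle with fibre $Z$. Pull it back to the disc bundle of $\tau$, and triangulate the disc bundle. The preimages of the closed simplices form a $\{Z\}$-diagram whose homotopy colimit is equivalent to the total space.

Applying (O3) to the sphere bundle gives a diagram for which $T$ is the mapping cone of $Z_D^\tau\to D^\tau$. The base point supplies a section of this map. Hence $T$ is stably the suspension of $Z_D^\tau/D^\tau$.

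By (b), the bundle $\tau\oplus\zeta\oplus\zeta'$, which has rank $m$, is stably fibre homotopy trivial. Its Thom space therefore has a stable map to $S^m$ which pulls the generator back to a Thom class. The Pontryagin–Thom collapse and (a) now give stable maps
$$S^m\to D^{\tau\oplus\zeta}\to Z_D^\tau/D^\tau\to D^{\tau\oplus\zeta\oplus\zeta'}\to S^m.$$
The Thom class restricts on $D^{\tau\oplus\zeta}$ to the product of the Euler class of $\zeta'$ and the Thom class of the normal bundle. So the degree of the composite is the Euler number, up to sign. □

**THEOREM 5.** *Let $n\ge1$.*

1. *The spaces $S^n$, $\mathbb{CP}^n$ and $\mathbb{OP}^2$ are not admissible.*
2. *$\mathbb{RP}^n$ is admissible if and only if $n$ is even.*
3. *$\mathbb{HP}^n$ is admissible if $3\mid n$, and is not admissible if $n$ is divisible by neither $3$ nor $4$.*

PROOF: The positive statements follow from Lemma 2 and the rational acyclicity of even-dimensional real projective spaces. For a sphere, the one-element diagram has $T$ a sphere. This also settles the projective lines.

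Now let $n\ge2$ and $Z=\mathbb{KP}^n$, with affine chart $\mathbb K\oplus\mathbb K^{n-1}=V\oplus V'$. Include the projective line $S^V$ in $Z$, and then collapse the hyperplane at infinity. The composite is the inclusion $S^V\to S^{V\oplus V'}$. Each group $\Gamma$ below acts on $Z$, linearly on this chart and preserving its two summands. So (a) of Lemma 4 holds.

*The real case.* Let $n$ be odd. Take $\Gamma=O(n-1)$ and $D=\mathbb{RP}^{n-1}$ with its frame bundle. Then $1=\chi(D)\in I(Z)$.

*The complex case.* Let $\Gamma$ be generated by $U(n-1)$ and conjugation of all coordinates. Taking $D=\mathbb{CP}^{n-1}$ gives $n\in I(Z)$. Next let $D$ be the quotient of $\mathbb{CP}^1\times\mathbb{CP}^{n-2}$ by the product of the antipodal map and conjugation. This involution is a free antiholomorphic isometry, so the tangent bundle of $D$ has structure group $\Gamma$. Hence $n-1=\chi(D)\in I(Z)$, and $I(Z)=\mathbb Z$.

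*The quaternionic case.* Let $\Gamma=(Sp(n-1)\times Sp(1))/\{\pm1\}$, acting by
$$(B,g)(a,v)=(ga\bar g,\,Bv\bar g).$$
The tangent bundle of $\mathbb{HP}^{n-1}$ has structure group $\Gamma$. So does that of the Grassmannian of $2$-planes in $\mathbb C^{n+1}$, whose isotropy representation factors through $U(n-1)\cdot SU(2)\subset\Gamma$. Thus $n$ and $\binom{n+1}2$ belong to $I(Z)$.

The third stable stem has order $24$. Hence the quaternionic line bundle on $S^4$ with Euler number $24$ is stably fibre homotopy trivial, as is the tangent bundle of $S^4$. Take $D=(S^4)^{n-1}$, with $\zeta'$ the product of these line bundles. This gives $24^{n-1}\in I(Z)$. If $3\nmid n$ and $4\nmid n$, then
$$\gcd\Big(n,\tbinom{n+1}2,24^{n-1}\Big)=1.$$

*The octonionic case.* Let $\Gamma=\mathrm{Spin}(8)$, which acts on $V$ and $V'$ by two of its three irreducible $8$-dimensional representations. By triality, the tangent bundle of any spin $8$-manifold can serve as $\zeta'$. Taking $D=S^8$ and $D=\mathbb{HP}^2$ gives $2,3\in I(Z)$. □

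In particular, for $n$ not divisible by $4$, the inequality holds on all spaces with hulls of type $\mathbb{HP}^n$ if and only if $3\mid n$. For $n\equiv4,8\pmod{12}$, the proof shows only that $I(\mathbb{HP}^n)$ contains a power of $2$, and we do not know whether it contains $1$.

## 5. SYSTEMS OF INEQUALITIES

Theorem 9 of [8] is a minimax theorem for three functions, obtained there as an application of the minimax inequality. For related results on $G$-convex spaces, see Balaj [1]. We show that its compact Hausdorff case requires exactly the same hulls as the inequality itself.

**THEOREM 6.** *A class $\mathcal C$ is admissible if and only if the following holds. Let $(Y,\{F_A\})$ be a compact Hausdorff $H(\mathcal C)$-space, let $X$ be a non-empty set, and let $f,g,h:X\times Y\to\mathbb R$ satisfy:*

- (i) *$f\le g\le h$;*
- (ii) *each $f(x,\cdot)$ is lower semicontinuous;*
- (iii) *every convex combination $\gamma$ of the functions $g(x,\cdot)$ satisfies $\gamma\le\max_A\gamma$ on $F_A$, for all $A\in\mathcal F(Y)$;*
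- (iv) *every convex combination of the functions $h(x,\cdot)$ is majorised by one of them.*

*Then*
$$\min_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}h(x,y).\tag{6}$$

PROOF: Let $\mathcal C$ be admissible. We follow the argument of [8]. If (6) fails, choose a real number $r$ strictly between its two sides. Finitely many open sets $\{y:f(x_i,y)>r\}$ cover $Y$. Let $\{\beta_i\}$ be a subordinate partition of unity, and put
$$\phi(z,y)=\sum_i\beta_i(y)\big(f(x_i,y)-g(x_i,z)\big),\qquad\psi(z,y)=\sum_i\beta_i(y)\big(g(x_i,y)-g(x_i,z)\big).$$
By (i)–(iii), Theorem 1 applies with $K=Y$. It gives a point $\hat y$ such that, for all $z\in Y$,
$$r<\sum_i\beta_i(\hat y)f(x_i,\hat y)\le\sum_i\beta_i(\hat y)h(x_i,z).$$
By (iv), the right side of (6) is at least $r$, a contradiction.

If $\mathcal C$ is not admissible, let $Y$ be the space of Lemma 3 and let $X$ be the simplex of probability vectors $t=(t_i)_{i\in N}$. Put
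$$f(t,y)=\sum_it_i\min\{1,|N|\beta_i(y)\},\qquad g(t,y)=h(t,y)=1-t_{\kappa(y)}.$$
Condition (i) holds because $\beta_{\kappa(y)}(y)=0$, and (ii) and (iv) are clear. If $y\in F_A$, then $\kappa(y)=\kappa(z)$ for some $z\in A$, which gives (iii). The left side of (6) is $1$, while the right side is $1-1/|N|$. □

REMARK. The case $f=g=h$ behaves differently: there, connected hulls suffice. (For convex domains, compare [16].) Fix $a,b\in Y$, and for $y\in F_{\{a,b\}}$ let
$$J(y)=\{t\in[0,1]:g(\cdot,y)\le(1-t)g(\cdot,a)+t\,g(\cdot,b)\}.$$
This interval is non-empty by (iii), von Neumann's minimax theorem and the compactness of $[0,1]$. By (ii), $J$ has closed graph.

For fixed $t$, consider the set where $J$ meets $[0,t]$ and the set where it meets $[t,1]$. They are relatively closed, they cover $F_{\{a,b\}}$, and they contain $F_{\{a\}}$ and $F_{\{b\}}$ respectively. By connectedness they share a point $y$, and then $t\in J(y)$. So $g$ is convex on $Y$ in the sense of Fan, and (6) follows from Fan's minimax theorem [10].
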